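# AN ANGLE BOUND FOR THE HAGER–ZHANG CONJUGATE GRADIENT METHOD AND CONVERGENCE WITHOUT A CURVATURE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hager–Zhang conjugate gradient formula yields descent for every stepsize, but its convergence theory for nonconvex functions rests on the Wolfe curvature condition. We show that the formula, with its usual truncation, also controls the angle between the search direction and the negative gradient for every choice of stepsizes. If the gradient is $L$-Lipschitz, the iterates lie in a set of diameter $D$, and the gradient norms have not yet fallen below a small tolerance $\epsilon$, then $-g_k^{\mathsf T}d_k/\|d_k\|\ge\frac18\epsilon^3e^{-6LD/\epsilon}$. Consequently, when the level set is bounded, $\liminf\|g_k\|=0$ with Armijo backtracking, monotone or not, and with a Goldstein line search. Convergence persists for gradients with Hölder exponent $\nu\ge1/2$, and it can fail for every $\nu<1/2$. For $\nu\ge1/2$, the tolerance is reached in $\exp(O(\epsilon^{-1/\nu}))$ iterations, and on examples in two variables backtracking takes $\exp(\Omega(\epsilon^{-1/\nu}))$ iterations. With a monotone line search, the count is polynomial in $1/\epsilon$ if the curvature condition holds or if the function is convex with a Lipschitz gradient.

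**Key words.** conjugate gradient method, angle condition, Armijo line search, Goldstein conditions, global convergence, worst-case complexity

**AMS subject classifications.** 90C26, 90C30, 65K05, 65Y20

## 1. Introduction

We study the conjugate gradient method of Hager and Zhang [10] for the problem

$$\min\{f(x):x\in\mathbb R^n\},$$

with $f$ of class $C^1$. Let $g_k=\nabla f(x_k)$, $y_k=g_{k+1}-g_k$, and $s_k=x_{k+1}-x_k$. Given stepsizes $\alpha_k>0$, the method is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0,\tag{1.1}$$

$$\beta_k=\max\{\beta_k^N,\eta_k\},\qquad \eta_k=\frac{-1}{\|d_k\|\min\{\eta,\|g_k\|\}},\tag{1.2}$$

$$\beta_k^N=\frac{y_k^{\mathsf T}g_{k+1}}{d_k^{\mathsf T}y_k}-2\,\frac{\|y_k\|^2\,d_k^{\mathsf T}g_{k+1}}{(d_k^{\mathsf T}y_k)^2}.\tag{1.3}$$

The norm is Euclidean, and $\eta>0$ is fixed. The iteration stops if $g_k=0$. If $d_k^{\mathsf T}y_k=0$, so that (1.3) is undefined, we set $\beta_k^N=0$. Our positive results use only the following consequence of (1.2):

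$$\beta_k\text{ lies in the closed interval between }0\text{ and }\beta_k^N,\qquad \beta_k\ge\eta_k.\tag{1.4}$$

They therefore also cover the choice $\max\{\beta_k^N,0\}$, as well as restarts at arbitrary times.

By [10, Thm. 1.1], the choice $\beta_k=\beta_k^N$ gives

$$g_{k+1}^{\mathsf T}d_{k+1}\le-\tfrac78\|g_{k+1}\|^2\tag{1.5}$$

regardless of the stepsize. Since (1.5) is affine in $\beta_k$ and holds for $\beta_k=0$, it holds under (1.4).

The convergence theory depends much more on the line search. For strongly convex functions, [10, Thm. 2.2] admits both Goldstein and Wolfe steps. For general functions with a Lipschitz gradient and a bounded level set, [10, Thm. 3.2] gives $\liminf\|g_k\|=0$ only for Wolfe steps. These satisfy the curvature condition

$$g_{k+1}^{\mathsf T}d_k\ge\sigma g_k^{\mathsf T}d_k,\qquad 0<\sigma<1.\tag{1.6}$$

That proof, modeled on the work of Gilbert and Nocedal [6], bounds $\|d_k\|$, and it needs (1.6) to keep the denominators in (1.3) away from zero. Without (1.6), even a very short step can produce an arbitrarily large $\beta_k^N$.

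The convergence results we know that avoid (1.6) for nonconvex functions concern other iterations. Zhang and Zhou [16] observed that the Armijo rule [1] is not covered by [10], and they proved convergence for a cautious modification of the method. Grippo and Lucidi [9] designed a special line search for the Polak–Ribière formula. Chan–Renous-Legoubin and Royer [3] and Neumaier, Kimiaei, and Azmi [14] obtained complexity bounds by means of restart tests; see also the safeguarded scheme in [12]. Closer in spirit to our work is Dai's result [4] that the Dai–Yuan method, if it generates descent directions and its gradient norms are bounded above and away from zero, has sufficient descent in most iterations for any line search.

We ask whether (1.1)–(1.3) guarantees an *angle*, in addition to descent, independently of the line search. Define

$$u_k=\frac{d_k}{\|d_k\|},\qquad c_k=-g_k^{\mathsf T}u_k,\qquad q_k=\frac{\|y_k\|}{\|g_{k+1}\|}.$$

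The slope $c_k$ is positive, and $c_k/\|g_k\|$ is the cosine of the angle between $d_k$ and $-g_k$. The following inequality lets us bound $c_k$ from below with no bound on $\|d_k\|$. Like (1.5), it is purely algebraic.

**THEOREM 1.1.** *Suppose that* (1.1) *and* (1.4) *hold and that $g_k$ and $g_{k+1}$ are nonzero. If $\beta_k\ge0$ and $c_{k+1}\le\frac18\|g_{k+1}\|$, then*

$$c_k+\tfrac14\|g_{k+1}\|\,\|u_{k+1}-u_k\|\le(1+4q_k^2)\,c_{k+1}.\tag{1.7}$$

*Moreover,*

$$\beta_k>0,\qquad \|g_{k+1}\|\,\|u_{k+1}-u_k\|\le3c_{k+1},\qquad u_k^{\mathsf T}y_k\le3q_kc_{k+1}.\tag{1.8}$$

*Proof.* Multiplying the gradients and directions by a common positive factor affects neither the hypotheses nor the conclusions, so we assume that $\|g_{k+1}\|=1$. Write $g,d,c,q$ for $g_{k+1},d_{k+1},c_{k+1},q_k$, and let $\tau=\beta_k\|d_k\|$. Then $d+g=\tau u_k$, and

$$\tau=\|d+g\|\ge u_{k+1}^{\mathsf T}(d+g)=\|d\|-c.\tag{1.9}$$

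By (1.5), $c\|d\|\ge7/8$. Hence $\tau c\ge7/8-c^2\ge55/64$. Thus $\beta_k>0$, and $b=1/\tau$ satisfies $b\le\frac{64}{55}c$.

Let $\tilde c=-g^{\mathsf T}u_k$. Taking the inner product of $d+g=\tau u_k$ with $-g$ and using (1.9), we find

$$\tilde c=b(c\|d\|-1)\le b(c\tau+c^2-1)\le c-\tfrac{63}{64}b.\tag{1.10}$$

Also, $\tau(u_{k+1}-u_k)=(\tau-\|d\|)u_{k+1}-g$ and $|\tau-\|d\||\le1$, so

$$\|u_{k+1}-u_k\|\le2b.\tag{1.11}$$

We claim that $v=u_k^{\mathsf T}y_k=c_k-\tilde c$ satisfies

$$v\le\tfrac52q\sqrt{bc}.\tag{1.12}$$

This is clear if $v\le0$. If $v>0$, then $0<\beta_k\le\beta_k^N$ and $\tilde c\le c$ give

$$\frac1b\le\frac{y_k^{\mathsf T}g}{v}+\frac{2\|y_k\|^2\tilde c}{v^2}\le\frac qv+\frac{2q^2c}{v^2}.$$

Therefore $v^2\le qbv+2q^2bc$, and

$$v\le qb+q\sqrt{2bc}\le\left(\sqrt{64/55}+\sqrt2\right)q\sqrt{bc}\le\tfrac52q\sqrt{bc}.$$

Now (1.8) follows from (1.11), (1.12), and $b\le\frac{64}{55}c$. Finally, $\frac52q\sqrt{bc}\le\frac{25}{64}b+4q^2c$. Adding (1.10) and (1.12) gives

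$$c_k=\tilde c+v\le(1+4q^2)c-\tfrac12b,$$

and (1.11) yields (1.7). ∎

Thus, when the direction is nearly orthogonal to the gradient, the relative loss of slope is at most quadratic in the change of the gradient, while every turn of the direction contributes a gain. Bounded iterates cannot travel far without turning. This last observation is due to Gilbert and Nocedal [6], who used it to bound $\|d_k\|$.

In section 2 we combine it with (1.7) to bound the angle for arbitrary stepsizes. Section 3 derives convergence and iteration bounds without (1.6). Section 4 shows that both the exponential form of these bounds and the required Hölder exponent are sharp. Section 5 compares the results with what (1.6) provides.

## 2. Angle analysis for arbitrary stepsizes

In this section and the next, the iteration satisfies (1.1) and (1.4), and $0<\epsilon\le\min\{\eta,1\}$. The lower bound $\eta_k$ is used only in the following lemma.

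**LEMMA 2.1.** *If $\|g_j\|\ge\epsilon$, $\|g_{j+1}\|\ge\epsilon$, and $c_{j+1}<\epsilon^3/8$, then the hypotheses of Theorem* 1.1 *hold at step $j$.*

*Proof.* Clearly $c_{j+1}\le\|g_{j+1}\|/8$. If $\beta_j<0$, then $\beta_j\ge\eta_j$ implies that

$$\|d_{j+1}\|\le\|g_{j+1}\|+1/\epsilon\le2\|g_{j+1}\|^2/\epsilon^3.$$

By (1.5), $c_{j+1}\ge7\epsilon^3/16$, contrary to the assumption. ∎

We now consider an index $k$ for which

$$\|g_j\|\ge\epsilon\quad\text{and}\quad\|x_i-x_j\|\le D\qquad\text{for all }0\le i,j\le k.\tag{2.1}$$

**LEMMA 2.2.** *Suppose that* (2.1) *holds, $0<\bar c\le\epsilon^3/8$, and $\Lambda\ge0$. If*

$$1+4q_j^2\le e^{\Lambda\|s_j\|}\quad\text{for every }j<k\text{ with }c_{j+1}<\bar c,\tag{2.2}$$

*then $c_k\ge\bar c\,e^{-3\Lambda D}$.*

*Proof.* Assume that $c_k<\bar c\,e^{-3\Lambda D}$. Define the remaining length and the remaining turning by

$$S_l=\sum_{j=l}^{k-1}\|s_j\|,\qquad T_l=\sum_{j=l}^{k-1}\|u_{j+1}-u_j\|.$$

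We prove by induction on $l=k,k-1,\dots,0$ that

$$S_l\le2D\quad\text{and}\quad c_l+\tfrac\epsilon4T_l\le e^{\Lambda S_l}c_k.\tag{2.3}$$

The case $l=k$ is trivial. If (2.3) holds for $l+1$, then $c_{l+1}<\bar c$. By Lemma 2.1, (1.7), and (2.2),

$$c_l+\tfrac\epsilon4T_l\le e^{\Lambda\|s_l\|}c_{l+1}+\tfrac\epsilon4T_{l+1}\le e^{\Lambda S_l}c_k.$$

Since $S_l\le S_{l+1}+D\le3D$, the right side is less than $\bar c\le\epsilon/8$. Hence $T_l<1/2$, and $u_j^{\mathsf T}u_k\ge1/2$ for $l\le j\le k$. It follows that

$$D\ge u_k^{\mathsf T}(x_k-x_l)=\sum_{j=l}^{k-1}\|s_j\|\,u_k^{\mathsf T}u_j\ge\tfrac12S_l,\tag{2.4}$$

which completes the induction. For $l=0$, (2.3) gives $c_0<\bar c$. This is impossible, because $c_0=\|g_0\|\ge\epsilon$. ∎

**THEOREM 2.3.** *Suppose that* (2.1) *holds and that $\|y_j\|\le L\|s_j\|^\nu$ for $j<k$, where $\frac12\le\nu\le1$. Then, for any positive stepsizes,*

$$c_k\ge\frac{\epsilon^3}{8}\exp\left(-3D(2L/\epsilon)^{1/\nu}\right).\tag{2.5}$$

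*Proof.* Let $\Lambda=(2L/\epsilon)^{1/\nu}$ and $z=\Lambda\|s_j\|$. Since $1\le2\nu\le2$,

$$1+4q_j^2\le1+z^{2\nu}\le1+\max\{z,z^2\}\le e^z.$$

Apply Lemma 2.2 with $\bar c=\epsilon^3/8$. ∎

The theorem does not require the function values to decrease, and it applies to every iteration satisfying (2.1). If the iterates are bounded and the gradients stay away from zero, then the angles between $d_k$ and $-g_k$ are uniformly bounded away from $\pi/2$.

## 3. Convergence analysis without the curvature condition

We assume that the level set $\mathcal L=\{x:f(x)\le f(x_0)\}$ is bounded, with diameter $D$, and that for some $\nu\in(0,1]$,

$$\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|^\nu\qquad\text{for all }x,x'\in\mathcal L.\tag{3.1}$$

Let $\Delta=f(x_0)-\min f$, and let $N_\epsilon$ be the first index $k$ with $\|g_k\|<\epsilon$. We require two properties of the line search:

$$f(x_k+\alpha_kd_k)\le\max_{0\le j\le\min\{k,M-1\}}f(x_{k-j})+\delta\alpha_kg_k^{\mathsf T}d_k,\tag{3.2}$$

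$$\|s_k\|\ge\kappa\,c_k^{1/\nu}.\tag{3.3}$$

Here $\delta\in(0,1)$, $\kappa>0$, and the integer $M\ge1$ are fixed. For $M=1$, (3.2) is the Armijo condition. For $M>1$, it is the nonmonotone condition of Grippo, Lampariello, and Lucidi [8]. Three standard rules enforce (3.2):

- *Backtracking.* The step is the largest of $\bar\alpha_k,\rho\bar\alpha_k,\rho^2\bar\alpha_k,\dots$ that satisfies (3.2), where $0<\rho<1$ and $\inf_k\bar\alpha_k>0$.
- *Goldstein* [7]. The step satisfies (3.2) with $M=1$, and $f(x_{k+1})-f(x_k)\ge\delta_1\alpha_kg_k^{\mathsf T}d_k$, where $\delta<\frac12<\delta_1<1$.
- *Wolfe.* The step satisfies (3.2) with $M=1$, and (1.6).

The next estimate is standard.

**LEMMA 3.1.** *Each of these rules satisfies* (3.3), *with $\kappa$ depending only on $L$, $D$, $\nu$, and the line search parameters.*

*Proof.* By (3.2), all iterates lie in $\mathcal L$. Let $\phi(t)=f(x_k+tu_k)$. For $\theta\in(0,1)$, let $t_\theta$ be the first $t>0$ at which $\phi'(t)=-\theta c_k$. It exists because $f$ is bounded below. Since $\phi$ decreases on $[0,t_\theta]$, (3.1) applies and gives $(1-\theta)c_k\le Lt_\theta^\nu$.

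For $0<t<t_\theta$, we have $\phi'(t)<-\theta c_k$ and $\phi(t)<\phi(0)-\theta c_kt$. Hence a Wolfe step has length at least $t_\sigma$, a Goldstein step has length at least $t_{\delta_1}$, and a step that follows a rejected trial has length at least $\rho t_\delta$.

If the first trial is accepted, then (1.5) gives $\|s_k\|\ge\frac78\bar\alpha_kc_k$. This also implies (3.3), since $\mathcal L$ contains a stationary point and so $c_k\le\|g_k\|\le LD^\nu$. ∎

**THEOREM 3.2.** *Suppose that $\mathcal L$ is bounded and that* (3.1) *holds with $\frac12\le\nu\le1$. If the stepsizes satisfy* (3.2)–(3.3), *then the iteration either stops at a stationary point or satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*More precisely, for $0<\epsilon\le\min\{\eta,1\}$,*

$$N_\epsilon\le\frac{M\Delta}{\delta\kappa}\left[\frac8{\epsilon^3}\exp\left(3D(2L/\epsilon)^{1/\nu}\right)\right]^{1+1/\nu}.\tag{3.4}$$

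*Proof.* Let $c$ denote the right side of (2.5). For $k<N_\epsilon$, Theorem 2.3 and (3.3) give

$$-\alpha_kg_k^{\mathsf T}d_k=c_k\|s_k\|\ge\kappa c^{1+1/\nu}.$$

By (3.2) and induction, $f(x_k)\le f(x_0)-\lceil k/M\rceil\,\delta\kappa c^{1+1/\nu}$ for every integer $k\le N_\epsilon$. This proves (3.4). The first assertion follows because $\epsilon$ can be arbitrarily small. ∎

For convex functions, the exponential factor can be removed.

**THEOREM 3.3.** *Suppose that $f$ is convex, $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$, and $\mathcal L$ is bounded. If the values $f(x_k)$ are nonincreasing, then*

$$c_k\ge e^{-3}\min\left\{\frac{\epsilon^3}8,\frac{\epsilon^2}{16LD}\right\}\qquad\text{for all }k<N_\epsilon.$$

*In particular, $N_\epsilon=O(\epsilon^{-6})$ under* (3.2)–(3.3) *with $M=\nu=1$.*

*Proof.* Let $\bar c$ be the displayed minimum. A convex function with $L$-Lipschitz gradient satisfies [13, Thm. 2.1.5]

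$$f(x_{j+1})\ge f(x_j)+g_j^{\mathsf T}s_j+\frac1{2L}\|y_j\|^2.$$

Hence $\|y_j\|^2\le2Lc_j\|s_j\|$, and for $j<k$,

$$4q_j^2\le\frac{8Lc_j\|s_j\|}{\epsilon^2}\le\frac{c_j\|s_j\|}{2\bar cD}.$$

If $c_{j+1}<\bar c$, then Lemma 2.1 and (1.7) give $c_j\le c_{j+1}+c_j/2$. Thus $c_j<2\bar c$ and $4q_j^2\le\|s_j\|/D$. Lemma 2.2 now applies with $\Lambda=1/D$. The iteration bound follows as in Theorem 3.2. ∎

## 4. Worst-case examples

In this section the method is (1.1)–(1.3), and the line search is backtracking with $M=1$, a constant first trial $\bar\alpha$, and arbitrary $\delta,\rho\in(0,1)$. As in the examples of Powell [15], Dai et al. [5], and Cartis, Gould, and Toint [2], we prescribe the iteration and then fit a function to it.

Our iteration loses slope at the quadratic rate allowed by (1.7). It also turns always to the same side. This places all longer trial steps uphill from the path, where they can be rejected.

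**LEMMA 4.1.** *Let $0<\nu\le1$, $K\ge1$, $\bar\alpha\ge1$, and $1\le N\le\infty$. Let $1=\lambda_0\ge\lambda_1\ge\cdots$ be positive numbers, indexed by the integers $0\le k\le N$, with finite sum $S$. Suppose that*

$$\Pi_k:=\exp\Big(-\frac1{64}\sum_{i=1}^k\lambda_i^{2\nu}\Big)\le K\lambda_{k+1}^3\qquad\text{for }0\le k<N.\tag{4.1}$$

*Then there is an $f\in C^1(\mathbb R^2)$ with the following properties, where $x_0=0$ and $C$ depends only on $\nu,\delta,\rho,K$.*

(a) *The gradient is $\nu$-Hölder on $\mathbb R^2$ with constant $C$, and $D,\Delta\le CS$.*

(b) *For $k\le N$, we have $\|g_k\|\ge1$ and $c_k\le\Pi_k$.*

(c) *For $k<N$, we have $d_k^{\mathsf T}y_k>0$, $\beta_k^N>0$, $\|s_k\|\le\sqrt2\lambda_k$, and equality in* (3.2).

*Proof.* There are four steps. The value of $C$ may increase from line to line.

I. *The gradients and directions.* Set $\gamma_0=0$, $\gamma_k=1$ for odd $k$, and $\gamma_k=1+\lambda_k^\nu$ for even $k\ge2$. Let

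$$h_k=|\gamma_{k+1}-\gamma_k|\in[\lambda_{k+1}^\nu,1],\qquad r_k=h_k^2/32.$$

We construct $g_k=(\xi_k,\gamma_k)$ and $d_k=\omega_kw_k$, with $w_k=(1,p_k)$ and $\omega_k\ge1$, so that the numbers $a_k=-g_k^{\mathsf T}w_k$ satisfy

$$(1-r_k)a_k\le a_{k+1}\le(1-r_k/2)a_k,\qquad0\le p_k-p_{k+1}\le a_k-a_{k+1}.\tag{4.2}$$

Start with $g_0=(-1,0)$, so that $\omega_0=a_0=1$ and $p_0=0$. If the construction has reached index $k$, then (4.2) gives $0<a_k\le1$ and $-1\le p_k\le0$. Define

$$\xi_{k+1}=-(1-r_k)a_k-p_k\gamma_{k+1}.\tag{4.3}$$

Then $|\xi_{k+1}|\le2$, $\|g_{k+1}\|\le3$, $g_{k+1}^{\mathsf T}w_k=-(1-r_k)a_k$, and $y_k^{\mathsf T}w_k=r_ka_k>0$. By (1.3), $\beta_k^Nd_k=\tau w_k$, where

$$\tau=\frac{r_k\,y_k^{\mathsf T}g_{k+1}+2(1-r_k)\|y_k\|^2}{r_k^2a_k}.$$

Since $\|y_k\|\ge h_k$, we have $r_k\le\|y_k\|/32$. The numerator is therefore at least $(2-\frac5{32})\|y_k\|^2\ge48r_k$. Thus $\tau\ge48/(r_ka_k)$, and $\beta_k=\beta_k^N>0$.

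The direction $d_{k+1}=\tau w_k-g_{k+1}$ has first component $\omega_{k+1}=\tau-\xi_{k+1}\ge32/(r_ka_k)$, and

$$p_k-p_{k+1}=\frac{\gamma_{k+1}(1+p_k^2)+p_k(1-r_k)a_k}{\omega_{k+1}}\in\left[0,\frac{r_ka_k}8\right].$$

Since $a_{k+1}=(1-r_k)a_k+\gamma_{k+1}(p_k-p_{k+1})$, (4.2) follows. Consequently $\|g_k\|\ge1$ and $c_k\le a_k\le\Pi_k$. By (4.1),

$$a_k\le K\lambda_{k+1}^3\qquad\text{for }k<N.\tag{4.4}$$

II. *The iterates.* For $k<N$, let $\alpha_k$ be the largest of $\bar\alpha,\rho\bar\alpha,\dots$ for which $\ell_k=\alpha_k\omega_k\le\lambda_k$. Since $\bar\alpha\omega_k\ge1$, we have $\rho\lambda_k\le\ell_k\le\lambda_k$. Put $x_{k+1}=x_k+\ell_kw_k$, and write $x_k=(t_k,z_k)$. Then $\|s_k\|\le\sqrt2\lambda_k$ and $\|x_k\|\le\sqrt2S$.

III. *The function.* Let $m_k=-\delta a_k-p_k$. By (4.2),

$$m_{k+1}-m_k\ge\tfrac12\delta r_ka_k,\qquad0\le m_l-m_k\le2a_k\quad(l\ge k).\tag{4.5}$$

Let $P$ be the continuous convex function on $[0,\infty)$ with $P(0)=0$ and slope $m_k$ on $I_k=[t_k,t_{k+1}]$. If $N$ is finite, take $I_N=[t_N,\infty)$. If $N=\infty$, give $P$ the slope $\lim m_k$ to the right of $t_\infty=\lim t_k$.

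We next correct the slopes of $P$ at the nodes. With $p_{-1}=0$, define

$$A_k=-(1-\delta)a_k+(\gamma_k-1)(p_{k-1}-p_k),\qquad B_k=(\delta-1+r_k)a_k.$$

By (4.2), $0\le p_{k-1}-p_k\le a_k$, and hence $|A_k|,|B_k|\le a_k$. The definition of $a_k$ and (4.3) give

$$m_k+A_k=\xi_k+(\gamma_k-1)p_{k-1}=m_{k-1}+B_{k-1},\tag{4.6}$$

where the last equality is for $k\ge1$. Set

$$\mu=\frac1K\min\left\{\rho,\frac{\delta(1-\rho)}{128}\right\},\qquad b_k=\mu a_k^{1/\nu}.$$

Then $b_k\le\mu a_k$, and (4.4) gives $b_k\le\ell_k$ for $k<N$. Let $E(s)=s(1-s)^2$ on $[0,1]$ and $E(s)=0$ for $s\ge1$. On $I_k$, define

$$Q(t)=P(t)+A_kb_kE\Big(\frac{t-t_k}{b_k}\Big)-B_kb_kE\Big(\frac{t_{k+1}-t}{b_k}\Big),$$

omitting the last term if $k=N$. Put $Q(t)=-t$ for $t\le0$. If $N=\infty$, put $Q=P$ on $[t_\infty,\infty)$.

We have $Q(t_k)=P(t_k)$, and both one-sided derivatives of $Q$ at $t_k$ equal the number in (4.6). Since $0\le E\le4/27$ and $|E'|\le1$,

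$$|Q-P|\le\mu a_k^2\quad\text{and}\quad|Q'-m_k|\le4a_k\qquad\text{on }[t_k,\infty).\tag{4.7}$$

When $N=\infty$, (4.4) shows that $a_k\to0$, so $Q$ is $C^1$ at $t_\infty$ as well.

On each $I_k$, $Q'$ is $\nu$-Hölder with constant $Ca_k/b_k^\nu=C\mu^{-\nu}$. The triangle inequality handles points in adjacent intervals. If $t\in I_k$ and $t'$ lies to the right of $I_{k+1}$, then $t'-t\ge\rho\lambda_{k+1}$, while (4.7) and (4.4) give $|Q'(t')-Q'(t)|\le8K\lambda_{k+1}^\nu$. Thus $Q'$ is bounded by $C$ and is $\nu$-Hölder on $\mathbb R$ with constant $C$.

Fix a smooth $\chi\ge0$, supported in the open unit disc, with $\chi(0)=1$. For $x=(t,z)$, let

$$\psi_k(x)=(\gamma_k-1)\,[z-z_k-p_{k-1}(t-t_k)]\;\chi\Big(\frac{2(x-x_k)}{\rho\lambda_k}\Big).$$

These functions have disjoint supports, and they satisfy $\|\nabla\psi_k\|\le C\lambda_k^\nu$ and $\|\nabla^2\psi_k\|\le C\lambda_k^{\nu-1}$. Their sum is therefore $C^1$, and its gradient is bounded by $C$ and is $\nu$-Hölder with constant $C$. Define

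$$f(x)=z+Q(t)+\sum_k\psi_k(x)+\max\{\|x\|-2S,0\}^{1+\nu}.$$

The last term also has a $\nu$-Hölder gradient, with a constant independent of $S$, and it vanishes near the iterates. The other terms together are at least $-C\|x\|$. Since $f(0)=0$ and $S\ge1$, the level set lies in the disc of radius $CS$ about the origin, and (a) follows.

By (4.6), $\nabla f(x_k)=g_k$. Moreover, $f(x_k)=z_k+P(t_k)$, so

$$f(x_{k+1})-f(x_k)=-\delta a_k\ell_k=\delta\alpha_kg_k^{\mathsf T}d_k.$$

Thus $\alpha_k$ satisfies (3.2) with equality.

IV. *The rejected trials.* Let $k<N$, $\alpha\ge\alpha_k/\rho$, and $x=(t,z)=x_k+\alpha d_k$. Then $t-t_{k+1}\ge(1-\rho)\lambda_k$, so $\psi_l(x)=0$ for $l\le k$. If $l>k$ and $\psi_l(x)\ne0$, then $t>t_{l-1}$, and the bracket in $\psi_l(x)$ equals

$$\sum_{j=k}^{l-2}(p_k-p_j)\ell_j+(p_k-p_{l-1})(t-t_{l-1})\ge0.$$

Hence every $\psi_l(x)$ is nonnegative, and (4.7) gives $f(x)\ge z+P(t)-\mu a_k^2$. Using the convexity of $P$, (4.5), $r_k\ge\lambda_{k+1}^2/32$, and (4.4), we obtain

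$$\begin{aligned}
f(x)-f(x_k)-\delta\alpha g_k^{\mathsf T}d_k
&\ge P(t)-P(t_k)-m_k(t-t_k)-\mu a_k^2\\
&\ge(m_{k+1}-m_k)(t-t_{k+1})-\mu a_k^2\\
&\ge\frac{\delta(1-\rho)}{64}a_k\lambda_{k+1}^3-\mu a_k^2\ \ge\ \mu a_k^2>0.
\end{aligned}$$

Every trial preceding $\alpha_k$ is therefore rejected, and the method generates the prescribed iterates. This proves (b) and (c). ∎

We first use the lemma to show that the power of $\epsilon$ inside the exponentials of (2.5) and (3.4) cannot be improved.

**THEOREM 4.2.** *Let $\frac12\le\nu\le1$ and $\delta,\rho\in(0,1)$. There is a constant $C$ such that, for every $\epsilon\in(0,1]$, some problem on $\mathbb R^2$ satisfies* (3.1) *with $L,D,\Delta\le C$ and has the following property. The method* (1.1)–(1.3), *with Armijo backtracking from $\bar\alpha=1$, takes*

$$N_\epsilon\ge\exp\left(\epsilon^{-1/\nu}/192\right)$$

*iterations, and $c_k\le\exp(-\epsilon^{-1/\nu}/64)$ for some $k<N_\epsilon$.*

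*Proof.* Let $R=\epsilon^{1/\nu}$, $n_1=\lceil1/R\rceil$, $n_2=\lfloor e^{n_1/192}\rfloor$, and $N=n_1+n_2$. Take $\lambda_k=1$ for $k\le n_1$ and $\lambda_k=1/n_2$ for $n_1<k\le N$. Condition (4.1) holds with $K=1$: it is trivial for $k<n_1$, and for $k\ge n_1$ we have $\Pi_k\le e^{-n_1/64}\le n_2^{-3}$. Also, $S=n_1+2\le4/R$.

Let $f$ be given by Lemma 4.1 with $\bar\alpha=\epsilon/R\ge1$, and put $f_\epsilon(x)=\epsilon Rf(x/R)$. The Hölder constant is unchanged, and $D$ and $\Delta$ become at most $4C$. The scaling multiplies iterates by $R$, gradients and directions by $\epsilon$, and stepsizes by $R/\epsilon$. The first trial thus becomes $1$. The numbers $\beta_k^N$ are unchanged and positive, so the truncation remains inactive.

Part (b) of the lemma gives $N_\epsilon>N\ge e^{n_1/192}$ and $c_{n_1}\le\epsilon e^{-n_1/64}$. ∎

Below the exponent $1/2$, the series $\sum\|y_k\|^2$ can diverge along a path of finite length, and convergence can be lost.

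**THEOREM 4.3.** *Let $0<\nu<\frac12$ and $\delta,\rho\in(0,1)$. There is a problem on $\mathbb R^2$, with a $\nu$-Hölder gradient and a bounded level set, on which the iterates of* (1.1)–(1.3), *with Armijo backtracking from $\bar\alpha=1$, converge to a nonstationary point.*

*Proof.* Choose $1<\theta<1/(2\nu)$, and take $N=\infty$ and $\lambda_k=(k+1)^{-\theta}$. Then $S<\infty$, while $\sum_{i\le k}\lambda_i^{2\nu}$ grows like a positive power of $k$. Hence (4.1) holds for some $K$. By Lemma 4.1, $\sum\|s_k\|<\infty$ and $\|g_k\|\ge1$ for all $k$. ∎

When $\delta<1/2$, the constructed steps in both theorems also satisfy the Goldstein conditions, since (3.2) holds with equality. They have $d_k^{\mathsf T}y_k>0$ and $\beta_k^N>0$. Neither a restart at nonpositive curvature nor a different truncation of negative $\beta_k^N$ would change them.

## 5. Comparison with the Wolfe line search

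To confirm that the behavior in section 4 comes from the absence of (1.6), we record a quantitative form of the argument in [6, 10]. It applies to Wolfe steps, and also to backtracking with a restart whenever the accepted step violates (1.6).

**THEOREM 5.1.** *Suppose that $\mathcal L$ is bounded and that* (3.1) *holds with $0<\nu\le1$. Let the iteration satisfy* (1.1), (1.4), *and* (3.2)–(3.3) *with $M=1$, and let* (1.6) *hold whenever $\beta_k>0$. For $0<\epsilon\le\min\{\eta,1\}$, define*

$$J=\left\lceil2D\Big(\frac{3L}{(1-\sigma)\epsilon}\Big)^{1/\nu}\right\rceil,\qquad\bar c=\min\left\{\frac{\epsilon^3}8,\frac\epsilon{6J}\right\}.$$

*Then $N_\epsilon\le J\Delta/(\delta\kappa\bar c^{\,1+1/\nu})$, which is bounded by a polynomial in $1/\epsilon$.*

*Proof.* Suppose that $i+J<N_\epsilon$, $c_i\ge\bar c$, and $c_j<\bar c$ for $i<j\le i+J$. By Lemma 2.1, (1.8) holds at the steps $j=i,\dots,i+J-1$. For these $j$, we have $\|u_j-u_i\|\le3J\bar c/\epsilon\le1/2$. As in (2.4), the steps have total length at most $2D$. Furthermore, (1.6) and (1.8) give

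$$(1-\sigma)c_j\le u_j^{\mathsf T}y_j\le3L\|s_j\|^\nu c_{j+1}/\epsilon.$$

Multiplying these inequalities and comparing the geometric and arithmetic means of the $\|s_j\|$, we obtain

$$\frac{c_i}{c_{i+J}}\le\left[\frac{3L}{(1-\sigma)\epsilon}\Big(\frac{2D}J\Big)^\nu\right]^J\le1,$$

a contradiction.

If $N_\epsilon>0$, then $c_0\ge\bar c$. Hence, for every integer $N\le N_\epsilon$, at least $N/J$ of the first $N$ iterations have $c_k\ge\bar c$. Each of them decreases $f$ by at least $\delta\kappa\bar c^{\,1+1/\nu}$, and no iteration increases $f$. ∎

## 6. Conclusions

The truncated Hager–Zhang formula has a second property that is independent of the line search. For gradients with Hölder exponent $\nu\ge1/2$, its directions stay uniformly away from orthogonality to the gradient as long as the iterates are bounded and the gradients stay away from zero. On a bounded level set, the method therefore satisfies $\liminf\|g_k\|=0$ with backtracking or Goldstein steps. The only addition to the original formula is a convention for a denominator that is exactly zero. The exponent $1/2$ cannot be lowered.

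For a Lipschitz gradient, the curvature condition thus affects the worst-case cost rather than convergence itself. With it, the iteration count is polynomial in $1/\epsilon$. With Armijo backtracking from a unit step, the worst case over problems with $L$, $D$, and $\Delta$ below a sufficiently large fixed constant is $\exp(\Theta(1/\epsilon))$. We have not matched the constants in this exponent or optimized the polynomial bounds. The examples are specially constructed and do not describe typical performance.
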